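# Approximate zeros of the difference of maximal monotone operators: the optimal rate in the strongly monotone Lipschitz case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in Ax-Bx$, where $A$ and $B$ are maximal monotone operators on a Hilbert space that are accessed only through their resolvents. We assume that $A=B+T$, where $T$ is an unknown strongly monotone Lipschitz mapping with condition number $\kappa>1$. No regularity of $B$ is required. A proximal algorithm with a power-law memory reduces the resolvent residual to $\varepsilon$ with $O(\varepsilon^{-\pi/\arcsin(1/\kappa)})$ evaluations. In infinite dimension, no deterministic or randomized method has a smaller worst-case order. In the same setting, no uniform bound on the number of evaluations exists if $T$ is only monotone, or for the split version of the problem. The proof also gives a quasi-orthogonality estimate, with the sharp exponent, for strongly monotone Lipschitz variational inequalities on nested convex sets.

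**Keywords:** Difference of maximal monotone operators, split null point problem, proximal algorithm, oracle complexity, quasi-orthogonality.

**2020 MSC:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space. A maximal monotone operator $B:H\to2^H$ is usually handled through its resolvents $J_\lambda^B=(I+\lambda B)^{-1}$, $\lambda>0$, as in the proximal point algorithm of Martinet [13]. For two such operators, the problem of finding $x^*\in H$ with

$$0\in Ax^*+Bx^* \tag{1.1}$$

can be treated by evaluating $J_\lambda^A$ and $J_\lambda^B$ separately. If (1.1) has a solution, the Douglas–Rachford method [10] reduces its fixed point residual to $\varepsilon$ in $O(\varepsilon^{-2})$ steps.

Byrne et al. [5] and Moudafi [15] considered split problems, in which $x^*$ solves one inclusion and its image under a bounded linear operator solves another. Suwannaprapa and Petrot [21] gave a strongly convergent algorithm for the split form of (1.1) that does not use the norm of the linear operator. They ended their paper by proposing to replace sums with differences. The basic problem is then to find $x^*\in H$ with

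$$0\in Ax^*-Bx^*. \tag{1.2}$$

Its solutions are the points $J_1^Az$ for which the *residual*

$$\rho(z)=\|J_1^Az-J_1^Bz\|$$

vanishes.

When $A$ and $B$ are subdifferentials, (1.2) describes the critical points of a difference of convex functions. Sun, Sampaio and Candido [20] studied the iteration

$$y_n\in Bx_{n-1},\qquad x_n=J_\lambda^A(x_{n-1}+\lambda y_n). \tag{1.3}$$

Banert and Boţ [2] and Sun and Sun [19] used both resolvents, and the latter authors obtained an $O(\varepsilon^{-2})$ bound for objectives that are bounded below. These results rest on the decrease of an objective function.

For general operators, (1.2) was studied by Moudafi [14] and Noor et al. [17]. Recent splitting methods for non-monotone inclusions assume semimonotonicity [1, 7], a Lipschitz summand [18], or monotonicity of suitable pairs of operators [9]. We know of no earlier complexity bound for (1.2) that allows an arbitrary maximal monotone $B$ and needs no objective function.

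We consider the case

$$A=B+T,\qquad T:H\to H \text{ is $\mu$-strongly monotone and $\ell$-Lipschitz},\qquad \kappa=\ell/\mu>1. \tag{1.4}$$

As usual for splitting methods, only the two resolvents are available, and $T$ is not. The operator $Ax-Bx=Tx+(Bx-Bx)$ need not be monotone. For instance, if $B=\partial|\cdot|$ and $Tx=x-1$ on $\mathbb R$, its zeros are $0$ and $1$. Under (1.4), the iteration (1.3) can circle forever away from the only zero (Section 5).

We replace the last iterate in (1.3) by an average of all earlier ones:

$$\bar x_n=\sum_{j\ge1}w_jx_{n-j},\qquad y_n\in B\bar x_n,\qquad x_n=J_\lambda^A(\bar x_n+\lambda y_n).$$

Here $x_n=x_0$ for $n<0$, and the weights are defined by

$$1-\sum_{j\ge1}w_j\zeta^j=(1-\zeta)^s,\qquad s=\frac2\pi\arcsin\frac1\kappa .$$

One resolvent evaluation can take the place of the selection of $y_n$.

Our main result is that, for fixed $\kappa$ and normalized data, this algorithm finds a point with $\rho(z)\le\varepsilon$ after

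$$O\big(\varepsilon^{-\pi/\arcsin(1/\kappa)}\big)$$

evaluations, and that this order is optimal in every infinite-dimensional Hilbert space (Theorems 3.5 and 3.7). Thus the condition number enters the exponent. The exact order is $\varepsilon^{-4}$ for $\kappa=\sqrt2$ and $\varepsilon^{-6}$ for $\kappa=2$, and the exponent grows like $\pi\kappa$.

In Section 4 we show that, in infinite dimension, the split problem proposed in [21] admits no uniform bound at all. We also apply our main inequality to Galerkin approximations.

## 2. Preliminaries

We write $D(B)$ for the domain of $B$. The following facts can be found in [3]. If $B$ is maximal monotone, then $J_\lambda^B$ is defined everywhere and nonexpansive. The set $\overline{D(B)}$ is convex, and $J_\lambda^Bx\to x$ as $\lambda\downarrow0$ for each $x\in\overline{D(B)}$. If $T:H\to H$ is monotone and continuous, then $B+T$ is maximal monotone.

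The residual measures the distance between the graphs of $A$ and $B$. Each $z$ gives points $a\in Ax$ and $b\in Bx'$ with $\|x-x'\|=\|a-b\|=\rho(z)$. Conversely, $a\in Ax$ and $b\in Bx'$ imply $\rho(x+a)\le2\|x-x'\|+\|a-b\|$.

A *$q$-contraction* is a mapping with Lipschitz constant at most $q<1$. Throughout, $q\in(0,1)$ and

$$s=\frac2\pi\arccos q\in(0,1),\qquad \gamma=\sqrt{1-q^2}. \tag{2.1}$$

Under (1.4), expanding the square shows that $I-(\mu/\ell^2)T$ is a $q$-contraction with $q=\sqrt{1-\kappa^{-2}}$. In that case $\gamma=1/\kappa$ and $\arccos q=\arcsin(1/\kappa)$.

The numbers $w_j$ are the Grünwald–Letnikov weights of fractional calculus, see [11]. They satisfy

$$w_1=s,\qquad w_{j+1}=\frac{j-s}{j+1}\,w_j>0,\qquad\sum_{j\ge1}w_j=1.$$

Given $x_0,x_1,\dots$, we put $x_n=x_0$ for $n<0$ and

$$\bar x_n=\sum_{j\ge1}w_jx_{n-j}=x_0+\sum_{j=1}^{n-1}w_j(x_{n-j}-x_0),\qquad n\ge1. \tag{2.2}$$

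This is a convex combination of $x_0,\dots,x_{n-1}$.

In $\mathbb R^{2N}$, let $E_k$ be the span of the first $k$ coordinate vectors, and let $P_k$ be the orthogonal projection onto $E_k$. Our lower bound uses a classical matrix, which is both a Cauchy matrix and a Toeplitz matrix with a Fisher–Hartwig jump, see [4].

**Lemma 2.1.** *Let $a=(1-s)/2$, $b=(2N)^{-1/2}(1,\dots,1)\in\mathbb R^{2N}$, and*

$$G_{ij}=\frac{\sin\pi a}{\pi(j-i+a)},\qquad 1\le i,j\le 2N.$$

(i) *We have $\|G\|\le1$, $\langle Gx,x\rangle\ge\gamma\|x\|^2$ and $\|I-\gamma G\|\le q$.*

(ii) *Let $x^{(k)}\in E_k$ be the solution of $P_k(Gx-b)=0$. If $N\le k<2N$, then $(b-Gx^{(k)})_{k+1}\ge N^{-s/2}/\sqrt2$.*

(iii) *If $N\le k<2N$ and $x\in E_k$, then $\|P_{k+1}(Gx-b)\|\ge\gamma N^{-s/2}/3$.*

*Proof.* (i) Note that $\sin\pi a=q$ and $\cos\pi a=\gamma$. The $m$-th Fourier coefficient of $g(t)=e^{\mathrm ia(\pi-t)}$, $0<t<2\pi$, is $\sin(\pi a)/(\pi(m+a))$. Hence $G$ is a compression of multiplication by $g$ on $L^2(0,2\pi)$. The claims follow from $|g|=1$, $\operatorname{Re}g\ge\gamma$ and $|1-\gamma g|^2\le1-\gamma^2$.

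(ii) The solution is unique by (i). Take the partial fraction expansion

$$R(t):=\prod_{j=1}^k\frac{t-j}{t-j-a}=1-\sum_{j=1}^k\frac{c_j}{j-t+a}.$$

The vector $x\in E_k$ with $x_j=(2N)^{-1/2}\pi c_j/\sin\pi a$ satisfies $(b-Gx)_i=(2N)^{-1/2}R(i)$. Since $R(1)=\dots=R(k)=0$, this vector is $x^{(k)}$. Moreover,

$$R(k+1)=\prod_{m=1}^k\frac m{m-a}\ge\prod_{m=1}^k\Big(1+\frac1m\Big)^a\ge N^a,$$

and $a-\frac12=-\frac s2$.

(iii) Put $h=x-x^{(k)}$ and $Y=\|P_{k+1}(Gx-b)\|$. By (i), $Y\ge\|P_kGh\|\ge\gamma\|h\|$. By (i) and (ii), $Y\ge N^{-s/2}/\sqrt2-\|h\|$. Therefore $Y\ge\gamma N^{-s/2}/(2\sqrt2)$. □

## 3. Main results

We work under the following assumptions.

- (A1) $A,B:H\to2^H$ are maximal monotone, and $A=B+T$ for a mapping $T:H\to H$.
- (A2) $I-cT$ is a $q$-contraction for some $c>0$.

**Algorithm 3.1.** Fix $\lambda>0$, $\eta\ge0$ and $x_0\in D(B)$. For $n\ge1$, form $\bar x_n$ by (2.2), choose $p_n$ and $y_n$ with

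$$y_n\in Bp_n,\qquad\|p_n-\bar x_n\|\le\eta/n^2,$$

and set

$$z_n=p_n+\lambda y_n,\qquad x_n=J_\lambda^Az_n .$$

**Remark 3.2.** All $x_n$ lie in $D(A)=D(B)$, so $\bar x_n\in\overline{D(B)}$. If $\eta>0$, one can take $p_n=J_\nu^B\bar x_n$ and $y_n=(\bar x_n-p_n)/\nu$ for small $\nu>0$. An explicit value of $\nu$ is given in the proof of Theorem 3.7. If $D(B)$ is convex, one can take $\eta=0$ and any $y_n\in B\bar x_n$. In all cases $p_n=J_\lambda^Bz_n$.

**Remark 3.3.** The stepsize $\lambda$ is arbitrary, and $c$ need not be known. An upper bound below $1$ for the contraction constant suffices, because (A2) remains true when $q$ is increased.

The next inequality takes the place of an objective function. Pairing a monotone nonlinearity with a filter of this kind goes back to Zames and Falb [22], whose nonlinearities are gradients. To dispense with gradients, we combine the contraction property and the sector condition familiar from non-symmetric Dirichlet forms [12].

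**Lemma 3.4.** *Let $T$ satisfy (A2), let $x_0,\dots,x_N\in H$ be arbitrary, and put $r=1-\frac1{2N}$. Then*

$$c\sum_{n=1}^Nr^{2n}\langle Tx_n,x_n-\bar x_n\rangle\ \ge\ \frac{1-q}{16\pi}\sum_{n=1}^N\|x_n-x_{n-1}\|^2-\frac{4\pi c^2\|Tx_0\|^2}{1-q}\,N^{1-s}. \tag{3.1}$$

*Proof.* Extend the sequence by $x_n=\bar x_n$ for $n>N$. It remains bounded. With $S=I-cT$, put $u_n=x_n-x_0$ and $v_n=Sx_n-Sx_0$. For bounded sequences that vanish for $n\le0$, define

$$(\Delta u)_n=u_n-\sum_{j\ge1}w_ju_{n-j},\qquad \mathcal E(u,v)=\sum_{n\ge1}r^{2n}\langle(\Delta u)_n,v_n\rangle,\qquad\hat u(\zeta)=\sum_{n\ge1}u_n\zeta^n .$$

The function $\hat u$ is analytic in the unit disc, with values in the complexification of $H$. We have $\widehat{\Delta u}=\varphi\hat u$, where $\varphi(\zeta)=(1-\zeta)^s$.

Since $(\Delta u)_n=x_n-\bar x_n$ vanishes for $n>N$, and $cTx_n=u_n-v_n+cTx_0$, the left side of (3.1) equals

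$$\mathcal E(u,u-v)+(1-r^2)^s\langle cTx_0,\hat u(r^2)\rangle. \tag{3.2}$$

We first compare $v$ with $u$. The identity

$$2\langle u_n-u_{n-j},u_n\rangle=\|u_n-u_{n-j}\|^2+\|u_n\|^2-\|u_{n-j}\|^2$$

gives

$$2\mathcal E(u,u)=\sum_{n,j\ge1}r^{2n}w_j\|u_n-u_{n-j}\|^2+(1-r^2)^s\sum_{n\ge1}r^{2n}\|u_n\|^2 .$$

The same formula holds for $v$. As $S$ is a $q$-contraction, it follows that

$$\mathcal E(v,v)\le q^2\mathcal E(u,u). \tag{3.3}$$

Let $\int$ denote the mean over the circle $|\zeta|=r$. Parseval's identity gives

$$\mathcal E(u,u)=\int\operatorname{Re}\varphi\,\|\hat u\|^2,\qquad\mathcal E(u,v)\le\int|\varphi|\,\|\hat u\|\,\|\hat v\|.$$

Put $\beta=\arg(1-\zeta)\in(-\frac\pi2,\frac\pi2)$. By the choice of $s$,

$$\operatorname{Re}\varphi=|\varphi|\cos s\beta\ge q|\varphi|.$$

Consequently,

$$|\varphi|\,\|\hat u\|\,\|\hat v\|\le\frac{|\varphi|}{2q}\|\hat v\|^2+\frac{q|\varphi|}2\|\hat u\|^2\le\frac{\operatorname{Re}\varphi}{2q^2}\|\hat v\|^2+\frac{q|\varphi|}2\|\hat u\|^2 .$$

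Integrating and using (3.3), we obtain

$$\mathcal E(u,u-v)\ge\frac12\int|\varphi|\,(\cos s\beta-q)\,\|\hat u\|^2 . \tag{3.4}$$

The function $\cos s\beta-q$ is even and concave on $[-\frac\pi2,\frac\pi2]$. It equals $1-q$ at $0$ and vanishes at the endpoints. Hence

$$\cos s\beta-q\ge(1-q)\Big(1-\frac{2|\beta|}\pi\Big)\ge\frac{2(1-q)}\pi\cos\beta .$$

Since $2\operatorname{Re}(1-\zeta)=|1-\zeta|^2+1-r^2$, we also have

$$\cos\beta=\tfrac12|1-\zeta|\,(1+K),\qquad K=\frac{1-r^2}{|1-\zeta|^2}.$$

Thus (3.4) yields

$$\mathcal E(u,u-v)\ge\frac{1-q}{2\pi}\int|1-\zeta|^{1+s}(1+K)\|\hat u\|^2. \tag{3.5}$$

We estimate the two parts of this integral. We have $|1-\zeta|^{1+s}\ge\frac12|1-\zeta|^2$, and $r^{2n}\ge\frac14$ for $n\le N$. So

$$\int|1-\zeta|^{1+s}\|\hat u\|^2\ge\frac12\sum_{n\ge1}r^{2n}\|u_n-u_{n-1}\|^2\ge\frac18\sum_{n=1}^N\|x_n-x_{n-1}\|^2 .$$

Next, $K$ is the Poisson kernel of the disc $|\zeta|<r$ at the point $r^2$. Therefore $\int K=1$ and $\int K\hat u=\hat u(r^2)$. With $X=\|\hat u(r^2)\|$, Jensen's inequality gives

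$$\int|1-\zeta|^{1+s}K\|\hat u\|^2\ge(1-r)^{1+s}X^2 .$$

Insert both estimates into (3.5), and then into (3.2). The first gives the first term on the right of (3.1). The remaining terms are at least

$$\frac{1-q}{2\pi}(1-r)^{1+s}X^2-2(1-r)^sc\|Tx_0\|X\ \ge\ -\frac{2\pi c^2\|Tx_0\|^2}{1-q}(1-r)^{s-1}.$$

Finally, $(1-r)^{s-1}\le2N^{1-s}$. □

**Theorem 3.5.** *Suppose that (A1) and (A2) hold, and put $\theta=\lambda/c$. For every $N\ge1$, the points generated by Algorithm 3.1 satisfy*

$$\sum_{n=1}^N\|J_\lambda^Az_n-J_\lambda^Bz_n\|^2\le\frac{110\,\lambda c\,\|Tx_0\|^2}{1-q}\,N^{1-s}+600\,\theta(1+\theta)\eta^2 . \tag{3.6}$$

*In particular, $\min_{n\le N}\|J_\lambda^Az_n-J_\lambda^Bz_n\|=O(N^{-(\arccos q)/\pi})$.*

*Proof.* Put

$$e_n=x_n-p_n,\qquad d_n=x_n-\bar x_n,\qquad g=c\|Tx_0\|,\qquad E^2=\sum_{n=1}^N\|e_n\|^2 .$$

Then $E^2$ is the left side of (3.6). The definition of $x_n$ gives $y_n-e_n/\lambda-Tx_n\in Bx_n$. Since $y_n\in Bp_n$ and $B$ is monotone,

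$$\|e_n\|^2\le-\lambda\langle Tx_n,e_n\rangle\le-\theta\langle cTx_n,d_n\rangle+\frac{\theta\eta}{n^2}\|cTx_n\|. \tag{3.7}$$

By (2.2) and induction, $\|x_n-x_0\|\le\sum_{m\le n}\|d_m\|$. The mapping $cT$ is $2$-Lipschitz, and $\sum_{n\ge m}n^{-2}\le2/m$. Also $\big(\sum_{m\le N}\|d_m\|^2\big)^{1/2}\le E+2\eta$. The Cauchy–Schwarz inequality now gives

$$\sum_{n=1}^N\frac{\|cTx_n\|}{n^2}\le2g+4\sum_{m=1}^N\frac{\|d_m\|}m\le2g+6(E+2\eta).$$

Multiply (3.7) by $r^{2n}\in[\frac14,1]$, sum over $n\le N$, and apply Lemma 3.4. We get

$$\frac{E^2}4\le\theta\Big(\frac{4\pi g^2}{1-q}N^{1-s}+2\eta g+6\eta E+12\eta^2\Big).$$

Now use $6\theta\eta E\le E^2/8+72\theta^2\eta^2$ and $2\eta g\le g^2+\eta^2$. Since $8(4\pi+1)<110$, inequality (3.6) follows. □

We turn to optimality. Let $\mathcal P_q$ be the class of pairs $(A,B)$ on $H$ that satisfy (A1) and (A2) with the normalization

$$c=1,\qquad0\in B0,\qquad\|T0\|\le1 .$$

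A *query* specifies $z\in H$, $\lambda>0$ and one of the two operators, and returns $J_\lambda^Az$ or $J_\lambda^Bz$ exactly. A *method* chooses its queries and its output as arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. It need not stay in the span of the answers.

The lower bound follows the resisting oracle scheme of Nemirovsky and Yudin [16], in which each query reveals one new coordinate, see also [6]. The main step is to construct an operator $B$ that hides most of $Tx$ without creating approximate zeros within reach of the method.

**Lemma 3.6.** *Let $T:\mathbb R^{2N}\to\mathbb R^{2N}$ be monotone and $1$-Lipschitz. Let $\delta>0$ and $\tau=\delta/(16\sqrt{2N})$. Suppose that*

$$\|P_{k+1}Tx\|\ge2\delta\qquad\text{whenever } N\le k<2N\text{ and }x\in E_k. \tag{3.8}$$

*Then there is a maximal monotone operator $B$ with full domain and $0\in B0$ for which $A=B+T$ has the following property. If $N\le k<2N$ and $|z_j|\le\lambda\tau$ for all $j>k$, then*

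(i) *$J_\lambda^Az=J_\lambda^AP_{k+1}z\in E_{k+1}$ and $J_\lambda^Bz=J_\lambda^BP_{k+1}z\in E_{k+1}$;*

(ii) *$\rho(z)\ge\delta/72$, provided that $\lambda=1$.*

*Proof.* **Step 1: a Lipschitz truncation.** Let $\psi$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. For $t\in\mathbb R^{2N}$ define

$$\chi_j(t)=\max\{0,\,1-\|P_{j-1}t\|/\delta\},\qquad d_j(t)=\psi(t_j)\chi_j(t).$$

By considering the last index with $\chi_j(t)>0$, we see that

$$\sum_{j:\,\chi_j(t)>0}\psi(t_j)^2\le2\delta^2 . \tag{3.9}$$

In particular, $\|d(t)\|\le\sqrt2\,\delta$. We also have

$$\|t\|\ge\delta\quad\Longrightarrow\quad\|d(t)\|\ge\delta/4. \tag{3.10}$$

Indeed, let $j$ be the first index with $\|P_jt\|\ge\delta/2$. Then $\chi_i(t)\ge\frac12$ for $i\le j$, and $\sum_{i\le j}\psi(t_i)^2\ge\delta^2/4$.

The mapping $d$ is $3$-Lipschitz. To see this, let $\chi_j=\chi_j(t)$ and $\chi_j'=\chi_j(t')$, and write

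$$d_j(t)-d_j(t')=(\psi(t_j)-\psi(t_j'))\min\{\chi_j,\chi_j'\}+\psi(t_j)(\chi_j-\chi_j')_+-\psi(t'_j)(\chi_j'-\chi_j)_+ .$$

The first vector on the right has norm at most $\|t-t'\|$. We have $|\chi_j-\chi_j'|\le\|t-t'\|/\delta$, so by (3.9) each of the other two has norm at most $\sqrt2\|t-t'\|$. These two have disjoint supports, which proves the claim.

**Step 2: the operator $B$.** The mapping $h(x)=Tx-d(Tx)$ is $4$-Lipschitz, and

$$|(Tx)_j|=|h_j(x)|+|d_j(Tx)|. \tag{3.11}$$

Define the intervals

$$I_j(x)=\operatorname{conv}\{0,-h_j(x)\}+[-\tau,\tau].$$

Let $F(x)$ be the set of vectors $u$ such that, for each $j$, the number $u_j$ maximizes $\xi\mapsto\xi x_j$ on $I_j(x)$. Put $Bx=4x+F(x)$. Clearly $0\in B0$.

Let $u\in F(x)$ and $u'\in F(x')$. Corresponding endpoints of $I_j(x)$ and $I_j(x')$ differ by at most $|h_j(x)-h_j(x')|$. Hence there is a vector $u''$ such that

$$u_j''\text{ maximizes }\xi\mapsto\xi x_j'\text{ on }I_j(x),\qquad\|u''-u'\|\le4\|x-x'\|. \tag{3.12}$$

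Then $\langle u-u'',x-x'\rangle\ge0$, so $\langle u-u',x-x'\rangle\ge-4\|x-x'\|^2$. Thus $B$ is monotone.

The operator $B$ is locally bounded and has a closed graph and nonempty compact convex values. This implies maximality. Indeed, let $(x,v)$ be monotonically related to its graph, and let $e$ be any direction. Testing at $x+te$ and letting $t\downarrow0$ gives $y\in Bx$ with $\langle y-v,e\rangle\ge0$. By separation, $v\in Bx$.

**Step 3: proof of (i).** Let $x=J_\lambda^Az$. For some $u\in F(x)$,

$$z/\lambda=(4+1/\lambda)x+u+Tx .$$

For $j>k$, the number $\xi_j=z_j/\lambda-h_j(x)$ belongs to $I_j(x)$. Therefore

$$0\le(u_j-\xi_j)x_j=-(4+1/\lambda)x_j^2-d_j(Tx)x_j ,$$

and so

$$|x_j|\le\tfrac14|d_j(Tx)|,\qquad j>k. \tag{3.13}$$

It follows that $\|x-P_kx\|\le\delta$. Applying (3.8) to $P_kx$, we obtain

$$\|P_{k+1}Tx\|\ge\delta. \tag{3.14}$$

Hence $d_j(Tx)=0$ for $j>k+1$, and (3.13) shows that $x\in E_{k+1}$.

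The vector $P_{k+1}z$ satisfies the same hypothesis as $z$. So both $J_\lambda^Az$ and $J_\lambda^AP_{k+1}z$ lie in $E_{k+1}$ and solve $P_{k+1}z\in x+\lambda P_{k+1}Ax$. By monotonicity they coincide.

For $x=J_\lambda^Bz$, the choice $\xi_j=z_j/\lambda$ gives $x_j=0$ for $j>k$. The rest of the argument is the same.

**Step 4: proof of (ii).** Let $x=J_1^Az$ and $x'=J_1^Bz$. There are $u\in F(x)$ and $u'\in F(x')$ with $5x+u+Tx=z=5x'+u'$. With $u''$ as in (3.12),

$$Tx=(u''-u)+v,\qquad v=5(x'-x)+u'-u'',\qquad\|v\|\le9\rho(z).$$

Both $u_j$ and $u_j''$ lie in $I_j(x)$, which has length $|h_j(x)|+2\tau$. By (3.11), $|d_j(Tx)|\le2\tau+|v_j|$. Now (3.10) and (3.14) give

$$\delta/4\le\|d(Tx)\|\le2\tau\sqrt{2N}+9\rho(z)=\delta/8+9\rho(z).$$

This proves (ii). □

**Theorem 3.7.** *Let $q\in(0,1)$ and $N\ge1$.*

(i) *In every Hilbert space, a deterministic method with $2N$ queries returns, for each pair in $\mathcal P_q$, a point $z$ with*

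$$\rho(z)\le\frac{11}{\sqrt{1-q}}\,N^{-(\arccos q)/\pi}.$$

(ii) *Let $H$ be infinite-dimensional. For every method, possibly randomized, with fewer than $N$ queries, there is a pair in $\mathcal P_q$ on which its output satisfies*

$$\rho(z)\ge\frac{1-q^2}{432}\,N^{-(\arccos q)/\pi}$$

*with probability at least $\frac12$. For this pair, $A-B$ has a zero, and $T$ is affine, $\gamma^2$-strongly monotone and $\gamma$-Lipschitz.*

*Consequently, in infinite dimension and for fixed $q$, the number of queries needed to ensure $\rho(z)\le\varepsilon$ on $\mathcal P_q$ with probability greater than $\frac12$ is $\Theta(\varepsilon^{-\pi/\arccos q})$ as $\varepsilon\downarrow0$.*

*Proof.* (i) Run Algorithm 3.1 with $x_0=0$, $\lambda=1$ and $\eta=1/11$, and return the point $z_n$, $n\le N$, with the smallest residual $\|x_n-p_n\|$. The estimate follows from (3.6). It remains to obtain $(p_n,y_n)$ with one query.

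Put $z_0=b_0=0$, and $b_m=z_m-x_m-Tx_m$ for $m\ge1$. Then $b_m\in Bx_m$. For $m<n$, both $\|x_m\|$ and $\|b_m\|$ are bounded by the known number

$$M=\max_{0\le m<n}\,(1+\|z_m\|+3\|x_m\|).$$

Write $\bar x_n=\sum_{m=0}^{n-1}\alpha_mx_m$ as a convex combination, and let $p=J_\nu^B\bar x_n$. Monotonicity gives

$$\frac{\|\bar x_n-p\|^2}\nu=\sum_m\alpha_m\Big\langle\frac{\bar x_n-p}\nu,x_m-p\Big\rangle\le\sum_m\alpha_m\langle b_m,x_m-p\rangle\le M(2M+\|\bar x_n-p\|).$$

The function $t\mapsto t^2/(M(2M+t))$ is increasing on $[0,\infty)$. Taking $\nu$ to be its value at $t=\eta/n^2$ therefore ensures $\|\bar x_n-p\|\le\eta/n^2$.

(ii) On $\mathbb R^{2N}$, let $T_0x=\gamma(Gx-b)$ and $\delta=\gamma^2N^{-s/2}/6$. By Lemma 2.1, the hypotheses of Lemma 3.6 hold. Let $A_0,B_0$ and $\tau$ be given by that lemma.

Fix an orthonormal basis of $H$. Any distinct basis vectors $e_1,\dots,e_{2N}$ define a pair $(A,B)$ by an orthogonal direct sum. On their span we use $B_0$ and $T_0$. On the remaining coordinates, which we call *ordinary*, we use

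$$B=\partial(\tau\|\cdot\|_1),\qquad T=\gamma I .$$

On an ordinary coordinate, both resolvents act separately and return $0$ if the input has modulus at most $\lambda\tau$.

Lemma 2.1(i) and the inequality $1-\gamma\le q$ show that $(A,B)\in\mathcal P_q$ and that $T$ has the stated constants. The zero of $T_0$ is a zero of $A-B$.

We may assume that the method makes exactly $N-1$ queries $(z^m,\lambda_m)$. We regard its output as an $N$-th query with $\lambda_N=1$. We choose the vectors $e_j$ while defining a simulated run. Choose $e_1,\dots,e_N$ arbitrarily.

Let $1\le m\le N$, and put $k=N+m-1$. Suppose that $e_1,\dots,e_k$ and the first $m-1$ simulated answers have been defined. Then the first $m$ queries are well-defined random variables. Their coordinates along any sequence of distinct basis vectors tend to zero for every value of the seed. Hence there is a new, nonrandom basis vector $e_{k+1}$ such that

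$$\mathbb P\big(|\langle z^i,e_{k+1}\rangle|>\lambda_i\tau\text{ for some }i\le m\big)\le\frac1{2N}. \tag{3.15}$$

Answer the $m$-th query as follows. On $e_1,\dots,e_{k+1}$, return the first $k+1$ coordinates of $J_{\lambda_m}^{A_0}P_{k+1}z^m$ or $J_{\lambda_m}^{B_0}P_{k+1}z^m$, as requested. Treat all other coordinates as ordinary. This completes the induction and defines the pair $(A,B)$.

With probability at least $\frac12$, none of the events in (3.15) occurs. Then, for every $m$,

$$|\langle z^m,e_j\rangle|\le\lambda_m\tau\qquad\text{for all }j\ge N+m.$$

By Lemma 3.6(i), every simulated answer is the true answer. In particular, both vanish on $e_j$ for $j>N+m$. So the simulated run is the true run, and Lemma 3.6(ii) gives

$$\rho(z^N)\ge\delta/72=\gamma^2N^{-s/2}/432 .$$

This completes the proof. □

With $\gamma=1/\kappa$, the pairs in part (ii) satisfy (1.4). Hence the order $\varepsilon^{-\pi/\arcsin(1/\kappa)}$ is also exact in terms of the condition number.

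## 4. Applications

### 4.1. Split null point problem for differences

Let $L:H_1\to H_2$ be bounded and linear. The extension proposed in [21] is to find $x^*\in H_1$ such that

$$0\in A_1x^*-B_1x^*\qquad\text{and}\qquad0\in A_2Lx^*-B_2Lx^*. \tag{4.1}$$

Take $H_1=H$, $H_2=\mathbb R$, $A_2=I$, $B_2=0$ and $L=\langle\cdot,e_1\rangle$, where $e_1$ is a known unit vector. The second inclusion is then the single linear equation $Lx^*=0$. The next result shows that Theorem 3.7(i) extends neither to this problem nor to merely monotone $T$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and consider any method, possibly randomized, with a fixed finite number of queries. Denote its output by $z$.*

(i) *For each $q\in(0,1)$, there is a pair of subdifferentials $(A_1,B_1)\in\mathcal P_q$ such that (4.1) has a solution of norm $\frac12$, but*

$$\max\{\rho(z),\,|LJ_1^{A_1}z|\}\ge q/6$$

*with probability at least $\frac12$.*

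(ii) *There is a pair satisfying (A1), with $0\in B0$ and $T$ monotone and $1$-Lipschitz, such that $A-B$ has a zero of norm $\frac12$, but $\rho(z)\ge\frac14$ with probability at least $\frac12$.*

*Proof.* Extend $e_1$ to an orthonormal basis. For a second basis vector $e_2$, put $x^*=e_2/2$ and $B=\partial f$, where

$$f(x)=\tfrac12(|x_1|+|x_2|)^2+\sum_{i\ne1}|x_i| .$$

Let $Tx=Q(x-x^*)$ on the span of $e_1,e_2$, and let $T=I$ on its orthogonal complement. We take

$$Q=\begin{pmatrix}1&q\\q&1\end{pmatrix}\ \text{ in (i)},\qquad Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \text{ in (ii)}.$$

Put $A=B+T$. These pairs have the stated structure. Moreover, $x^*\in D(B)$, $Tx^*=0$ and $Lx^*=0$.

At a point with $x_2=0$, the first two coordinates of $Bx$ form the set

$$\{x_1\}\times[-1-|x_1|,\,1+|x_1|],$$

while $|(Tx)_2|\le|x_1|+\frac12$. Suppose that $|z_2|\le\lambda/2$. Then $x=J_\lambda^Az$ and $x'=J_\lambda^Bz$ satisfy $x_2=x_2'=0$ and

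$$z_1=(1+\lambda)x_1+\lambda\big(Q_{11}x_1-\tfrac12Q_{12}\big)=(1+\lambda)x_1'. \tag{4.2}$$

Any coordinate other than the first two also returns $0$ for an input of this size.

Run the method against the answers obtained by using (4.2) for the first coordinate and treating $e_2$ like all remaining basis vectors. This run does not depend on the choice of $e_2$. As in (3.15), we can choose $e_2$ so that, with probability at least $\frac12$, all queries and the output (with $\lambda=1$) satisfy $|z_2|\le\lambda/2$.

On this event the run is the true one, and (4.2) gives

$$2(x_1'-x_1)=Q_{11}x_1-\tfrac12Q_{12}$$

at the output. In case (i), it follows that $2\rho(z)+|x_1|\ge q/2$. In case (ii), it follows that $\rho(z)\ge\frac14$. □

### 4.2. Problems with an additional convex term

When elements of $Bx$ can be selected exactly, $A$ may also contain an arbitrary convex subdifferential, such as the normal cone of a constraint set.

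**Theorem 4.2.** *Let $A,B$ be maximal monotone, with $D(B)$ convex. Suppose that $A\subset B+\partial f+T$, where $f$ is proper, lower semicontinuous and convex, and $T$ satisfies (A2). Let $x_0\in D(B)$ and $\xi_0\in\partial f(x_0)$. Then Algorithm 3.1 with $\eta=0$ satisfies*

$$\sum_{n=1}^N\|J_\lambda^Az_n-J_\lambda^Bz_n\|^2\le\frac{16\pi\lambda c\,\|Tx_0+\xi_0\|^2}{1-q}\,N^{1-s}.$$

*Proof.* Subtract $f(x_0)+\langle\xi_0,\cdot-x_0\rangle$ from $f$ and add $\xi_0$ to $T$. We may thus assume that $\xi_0=0$ and $f\ge f(x_0)=0$. As in (3.7), there are $\xi_n\in\partial f(x_n)$ with

$$\|x_n-\bar x_n\|^2\le-\lambda\langle Tx_n+\xi_n,x_n-\bar x_n\rangle .$$

The subgradient inequality gives

$$\sum_{n=1}^Nr^{2n}\langle\xi_n,x_n-\bar x_n\rangle\ge\sum_{n=1}^Nr^{2n}\Big(f(x_n)-\sum_{j\ge1}w_jf(x_{n-j})\Big)=\sum_{m=1}^Nr^{2m}f(x_m)\Big(1-\sum_{j=1}^{N-m}w_jr^{2j}\Big)\ge0 .$$

The result follows from Lemma 3.4 and $r^{2n}\ge\frac14$. □

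### 4.3. Variational inequalities on nested sets

For a symmetric coercive linear problem, successive Galerkin corrections are orthogonal in the energy inner product, so their squared norms are summable. The analysis of adaptive finite element methods needs a substitute for this fact, called quasi-orthogonality. Feischl [8] proved that, for uniformly inf-sup stable linear problems, the sum of $N$ squared corrections grows sublinearly in $N$.

Lemma 3.4 gives such an estimate for nonlinear strongly monotone problems with no underlying energy, and it determines the exponent.

**Theorem 4.3.** *Let $T$ satisfy (A2), and let $C_0\subset C_1\subset\cdots$ be nonempty closed convex subsets of $H$. Let $x_n\in C_n$ satisfy $\langle Tx_n,x-x_n\rangle\ge0$ for all $x\in C_n$. Then*

$$\sum_{n=1}^N\|x_n-x_{n-1}\|^2\le\frac{64\pi^2c^2\|Tx_0\|^2}{(1-q)^2}\,N^{1-s}\le\frac{256\pi^2\|x_0-x^*\|^2}{(1-q)^2}\,N^{1-s},$$

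*where $x^*$ is the zero of $T$. With constants depending only on $q$, the exponent $1-s$ cannot be lowered, even for affine mappings and subspaces.*

*Proof.* Since $\bar x_n\in C_n$, the left side of (3.1) is nonpositive. This gives the first inequality. The second holds because $cT$ is $2$-Lipschitz.

For sharpness, take $Tx=\gamma(Gx-b)$ and $C_k=E_k$ in $\mathbb R^{2N}$. Then $c=1$, $x_k=x^{(k)}$, $\|Tx_0\|\le1$ and $\|x_0-x^*\|\le1/\gamma$. For $N\le k<2N$, Lemma 2.1 gives

$$\|x_{k+1}-x_k\|\ge\big(G(x_{k+1}-x_k)\big)_{k+1}=(b-Gx_k)_{k+1}\ge N^{-s/2}/\sqrt2 .$$

So the first $2N$ squared corrections have sum at least $N^{1-s}/2$. □

## 5. An example

The following example shows that the average in Algorithm 3.1 cannot be replaced by the last iterate, however small $q>0$ is.

Identify $\mathbb R^2$ with $\mathbb C$. Let $B$ be the normal cone of the closed unit disc, let $Tx=(1+\mathrm iq)x$, and put $A=B+T$. Then $(A,B)\in\mathcal P_q$. On the unit circle, $Ax-Bx=(\mathbb R+\mathrm iq)x$ does not contain $0$. Hence the origin is the only zero of $A-B$.

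Run (1.3) with $\lambda=1$, $|x_0|=1$ and $y_n=2x_{n-1}$. On the unit circle, the resolvent equation reads

$$3x_{n-1}=(2+t+\mathrm iq)x_n,\qquad t\ge0 .$$

It is solved by $t=\sqrt{9-q^2}-2$ and

$$x_n=e^{-\mathrm i\arcsin(q/3)}x_{n-1}.$$

Thus (1.3) stays on the circle, with a constant positive residual. By Theorem 3.5, Algorithm 3.1 with $\eta=0$ has best residual $O(N^{-(\arccos q)/\pi})$ on the same problem, for every choice of $y_n\in B\bar x_n$.

## 6. Concluding remarks

For differences with a strongly monotone Lipschitz part $T$, the optimal dimension-free rate is $N^{-(\arccos q)/\pi}$. It is attained by a proximal iteration whose memory is a fractional difference of order $\frac2\pi\arccos q$. By Theorem 4.1, a uniform rate for the split problem (4.1) requires further assumptions.

Our upper bounds concern the residual, and we do not claim that the iterates converge. Our lower bounds use set-valued operators and infinite dimension. They do not exclude faster methods in a fixed dimension, or convergence for (4.1) without a uniform rate. Algorithm 3.1 stores all its iterates, and we leave open how much storage the optimal rate requires.
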